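\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{^{\top}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\title{Sharp uniform rates for low-rank solutions of parametrized systems with power nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the solutions of $A(\xi)x+Wx^{q}=b(\xi)$ can be approximated at rank $r$ when the constants may depend neither on the size of the system nor on the strength of the nonlinearity. Here $A$ is symmetric, affine in $p$ parameters, and spectrally equivalent to a positive definite matrix that defines the norm. The matrix $W$ is positive diagonal, $q\ge3$ is odd, and $b$ is smooth and normalized in energy. For each single system with entire $b$, Sutti and Vanzan proved superalgebraic decay. We show that, for uniformly distributed parameters, the worst-case root-mean-square error has exact order $r^{-(1+1/(2q))/p}$, which is $r^{-7/(6p)}$ in the cubic case. Global minimizers of the rank-constrained energy achieve this rate, and the lower bound holds already for constant $A$ and affine $b$. For one parameter, affine $b$, and a cubic nonlinearity of strength at most $\Lambda$, with $\Lambda$ large, the worst-case error over all sample sets is $r^{-7/6}\exp(-\Theta(r\Lambda^{-3/7}))$ up to constant factors.
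\end{abstract}

\section{Introduction}
We study the low-rank approximability of the solutions $x(\xi)\in\R^m$ of
\begin{equation}\label{eq:system}
F(x,\xi):=A(\xi)x+Wx^{q}-b(\xi)=0,\qquad \xi\in\Gamma:=[-1,1]^p,
\end{equation}
where $A(\xi)$ is symmetric positive definite and affine in $\xi$, $W$ is a positive diagonal matrix, and the odd power $q\ge3$ acts componentwise. The case $q=3$ arises when $-\nabla\cdot(a(\xi)\nabla u)+u^3=f(\xi)$ is discretized by finite elements with mass lumping.

Sutti and Vanzan \cite{SV} approximate $X=[x(\xi_1)|\cdots|x(\xi_n)]$ by minimizing the energy of the system over matrices of rank $r$. For a class of entire monotone nonlinearities containing \eqref{eq:system}, and for entire $b$, they prove that the error of best rank-$r$ approximation decays faster than any power of $r$. They also point out that a rate $\exp(-cr^{1/p})$ is available \cite[Thm.~3.2 and Rem.~3.1]{SV}. The constants in these estimates depend on the system. Their size matters, since the exact evaluation of the energy for $q=3$ in \cite{SV} costs $O((m+n)r^4)$ operations.

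For {\em linear} systems, estimates of this kind follow from holomorphic dependence on the parameters \cite{KT,CD,OR}. When $b$ is affine, the constants in the energy norm depend only on $p$, the ellipticity bounds and the size of $b$. Holomorphy and Gevrey regularity are also known for {\em semilinear} elliptic equations \cite{CCS,CD,HSS,CL}, but there the constants involve Sobolev embeddings and the size of the nonlinear term. The only general estimate we know that is free of this dependence is the rate $r^{-1/p}$, which follows from Lipschitz continuity of the solution map. Lower bounds are available for transport problems \cite{OR}, for linear problems with infinitely many parameters \cite{BCD}, and for general holomorphic maps between Banach spaces \cite{LZ}. They do not decide how much of the linear theory survives for \eqref{eq:system}.

\subsection{Contributions}
Errors are measured in the preconditioned norm used by the algorithms of \cite{SV}, and relative to the energy of the load; see Section~\ref{sec:setting}. We prove three results.

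The first is an upper bound. For uniformly distributed parameters, the optimality gap of the rank-$r$ energy minimization problem is $O(r^{-(2+1/q)/p})$, with a constant independent of $m$ and $W$ (Theorem~\ref{thm:upper}). Its global minimizers therefore have error $O(r^{-(1+1/(2q))/p})$, which improves on the Lipschitz rate.

The second is that this rate is optimal up to a constant factor. For each $r$ we construct a system of size $O(r)$ on which no rank-$r$ approximation does better. Either $A$ can be taken constant and $b$ affine, or $b$ can be taken constant (Theorem~\ref{thm:lower}). For the optimality gap, every sufficiently large system is extremal under a suitable affine load (Theorem~\ref{thm:loads}). This includes the finite element matrices of \cite{SV}. The examples depend on $r$, as they must by \cite[Thm.~3.2]{SV}.

The third describes the passage from the algebraic rate to the exponential one when $p=1$, $q=3$ and $b$ is affine. Over all sample sets and all systems whose nonlinearity has strength at most $\Lambda\ge\Lambda_0$, the worst-case error lies between
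\[
c\,r^{-7/6}\exp(-Cr\Lambda^{-3/7})\qquad\text{and}\qquad C\,r^{-7/6}\exp(-cr\Lambda^{-3/7})
\]
(Theorems~\ref{thm:expupper} and~\ref{thm:explower}). In the worst case, exponential convergence thus begins at rank of order $\Lambda^{3/7}$.

\subsection{Outline of the paper}
Section~\ref{sec:setting} states the assumptions and defines the errors. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the uniform upper and lower bounds. Section~\ref{sec:strength} treats the dependence on $\Lambda$, and Section~\ref{sec:conclusions} lists open questions. Appendix~\ref{app} proves an inequality for a fractional Laplacian.

\subsection{Notation}
We set $\alpha:=1/q$. The letters $c,C$ denote positive constants depending only on $p$, $q$ and the number $\kappa$ of Assumption~\ref{ass:A}, and $f\asymp g$ means $cg\le f\le Cg$. Products, powers and scalar functions of vectors act componentwise. The Euclidean norm is $|\cdot|$, and $\dist$ is Euclidean distance. We write $\Delta_hf(t):=f(t+h)-f(t)$.

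The inverses of $y\mapsto y^q$ and $y\mapsto y+y^q$ on $\R$ are $\phi_0$ and $\phi_1$. Both are odd, strictly increasing and concave on $[0,\infty)$. Both satisfy $|\phi(t)|\le|t|^\alpha$, and hence $0\le\phi'(t)\le|t|^{\alpha-1}$. Moreover, $\phi_1'\le1$.

\section{Problem formulation}\label{sec:setting}
The following assumptions hold for all systems in this paper, including those constructed for the lower bounds.

\begin{assumption}[Linear part]\label{ass:A}
We have $A(\xi)=\bar A_0+\sum_{j=1}^p\xi_j\bar A_j$ with symmetric $\bar A_j$. There are a symmetric positive definite $K$ and a number $\kappa\ge1$ such that $K\preceq A(\xi)\preceq\kappa K$ on $\Gamma$.
\end{assumption}

\begin{assumption}[Nonlinearity and load]\label{ass:W}
The integer $q\ge3$ is odd, $W=\diag(w_1,\dots,w_m)$ with $w_i>0$, and $b\in C^\infty(\Gamma,\R^m)$ is not identically zero.
\end{assumption}

Put $\|z\|_K^2:=z\tr Kz$ and $\|z\|_W^{q+1}:=\sum_iw_i|z_i|^{q+1}$. Assumption~\ref{ass:A} implies $|u\tr\bar A_jv|\le\kappa\|u\|_K\|v\|_K$. The solution $x(\xi)$ is the unique minimizer of
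\[
J_\xi(z):=\tfrac12z\tr A(\xi)z+\tfrac1{q+1}\|z\|_W^{q+1}-z\tr b(\xi),
\]
and it is smooth in $\xi$ by the implicit function theorem. For a probability measure $\mu$ on $\Gamma$, define the best approximation error and the optimality gap by
\begin{align*}
e_r(\mu)^2&:=\min_{\dim V\le r}\int_\Gamma\min_{z\in V}\|z-x(\xi)\|_K^2\,d\mu(\xi),\\
\gamma_r(\mu)&:=\min_{\dim V\le r}\int_\Gamma\min_{z\in V}\big(J_\xi(z)-J_\xi(x(\xi))\big)\,d\mu(\xi),
\end{align*}
where $V$ ranges over subspaces of $\R^m$. Strong convexity gives $e_r^2\le2\gamma_r$.

For $\mu=\sum_{j=1}^n\mu_j\delta_{\xi_j}$, the functional and the norm of \cite{SV} are $\cF(Z)=\sum_j\mu_jJ_{\xi_j}(z_j)$ and $\|Z\|_\cP^2=\sum_j\mu_j\|z_j\|_K^2$, where $Z=[z_1|\cdots|z_n]$. Then $e_r$ is the error of the truncated weighted SVD of $X$. Every global minimizer $X_r$ of $\cF$ among matrices of rank at most $r$ satisfies
\begin{equation}\label{eq:minimizer}
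\tfrac12\|X-X_r\|_\cP^2\le\cF(X_r)-\cF(X)=\gamma_r(\mu).
\end{equation}

Let $\mu_\Gamma$ be the uniform distribution on $\Gamma$, and let $\hat\mu_n$ be the empirical measure of $n$ independent samples from it. Fixing an optimal $V$ shows that $\mathbb E\,\gamma_r(\hat\mu_n)\le\gamma_r(\mu_\Gamma)$. The two integrands are continuous in $(V,\xi)$ on a compact set, so $e_r(\hat\mu_n)\to e_r(\mu_\Gamma)$ and $\gamma_r(\hat\mu_n)\to\gamma_r(\mu_\Gamma)$ almost surely. Upper bounds for $\mu_\Gamma$ therefore hold in expectation for every $n$, and lower bounds hold for large random samples.

We measure the load by its energy
\[
E:=\max_{|\beta|\le3}\ \max_{\xi\in\Gamma}\ \max_{z\in\R^m}\big(z\tr\partial^\beta b(\xi)-\Phi(z)\big),\qquad \Phi(z):=\tfrac12\|z\|_K^2+\tfrac1{q+1}\|z\|_W^{q+1}.
\]
Dropping either term of $\Phi$ gives
\begin{equation}\label{eq:Ebounds}
E\le\tfrac12\max_{\beta,\xi}\|\partial^\beta b(\xi)\|_{K^{-1}}^2,\qquad E\le\max_{\beta,\xi}\sum_iw_i^{-\alpha}|\partial^\beta b_i(\xi)|^{1+\alpha}.
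\end{equation}
In particular, $E$ is bounded independently of $W$. Testing \eqref{eq:system} with $x$ yields $2\Phi(x)\le x\tr b\le E+\Phi(x)$. Hence
\begin{equation}\label{eq:apriori}
\Phi(x(\xi))\le E,\qquad |z\tr\partial^\beta b(\xi)|\le E+\Phi(z)\quad(|\beta|\le3).
\end{equation}
Multiplying $A,K,W,b$ by a common positive factor leaves $x$ unchanged and multiplies $E$, $e_r^2$, $\gamma_r$ and $\|b\|_{K^{-1}}^2$ by that factor.

\begin{remark}\label{rem:relative}
If $b$ is affine, then $E\asymp-\int J_\xi(x(\xi))\,d\mu_\Gamma$, so $\gamma_r/E$ is comparable to the relative optimality gap. Indeed, $-J_\xi(x(\xi))\le E$. Conversely, let $z$ attain $E$. Equivalence of norms on scalar affine functions gives $\int|z\tr b|\,d\mu_\Gamma\ge c(E+\Phi(z))$. For $0<t\le1$, comparison with $\pm tz$ gives $-J_\xi(x(\xi))\ge t|z\tr b(\xi)|-\kappa t^2\Phi(z)$. It remains to integrate and fix a small $t$.
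\end{remark}

Finally, for real $a$ and $e$,
\begin{equation}\label{eq:scalar}
\frac{(a+e)^{q+1}-a^{q+1}}{q+1}-a^qe\ \asymp\ \big((a+e)^q-a^q\big)e\ \asymp\ a^{q-1}e^2+e^{q+1},
\end{equation}
because after division by $e^2$ all three are homogeneous polynomials of degree $q-1$ that are positive off the origin. Set
\[
D(x,e):=\|e\|_K^2+\sum_iw_ix_i^{q-1}e_i^2+\|e\|_W^{q+1}.
\]
For $x=x(\xi)$ and $z=x+e$ it follows that
\begin{equation}\label{eq:gap}
J_\xi(z)-J_\xi(x)\asymp e\tr F(z,\xi)\asymp D(x,e)\asymp D(z,e).
\end{equation}

\section{Uniform low-rank approximability}\label{sec:upper}
We replace holomorphy by an energy estimate in the parameters. We first smooth the solution with an operator that does not increase the nonlinear part of the energy, a device familiar from the regularity theory of variational inequalities \cite{BrS}. We then turn the smoothed solutions into polynomials.

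Substitute $\xi_j=\cos\theta_j$ and regard $x$, $A$ and $b$ as smooth functions on $\T^p=(\R/2\pi\Z)^p$. Unmarked integrals in this section are means over $\T^p$, and $\langle u,v\rangle:=\int u\tr v$. Let $L:=(-\Delta)^{1+\alpha/2}$ be the Fourier multiplier with symbol $|k|^{2+\alpha}$.

\begin{lemma}\label{lem:positive}
Every smooth $y\colon\T^p\to\R$ satisfies $\int y^q\,Ly\ge0$.
\end{lemma}

For fractional Laplacians of order at most two, this follows from the Stroock--Varopoulos inequality \cite{Var}. Li and Sire \cite{LS} showed that its analogue on $\R^p$ fails for order four when $q=3$, and for each fixed order above two when $q$ is large. We need the order $2+1/q$, for which a proof is given in Appendix~\ref{app}.

\begin{proposition}[Smoothing]\label{prop:smooth}
For $\tau>0$, the function $x_\tau:=(I+\tau L)^{-1}x$ satisfies $\int D(x,x-x_\tau)\le C\tau E$.
\end{proposition}
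\begin{proof}
Write $z=x_\tau$, so that $x-z=\tau Lz$. Convexity of $\Phi$ and Lemma~\ref{lem:positive} give
\[
\int\Phi(x)-\int\Phi(z)\ge\tau\langle Kz+Wz^q,Lz\rangle\ge0.
\]
Thus $\int\Phi(z)\le E$. By \eqref{eq:gap} and the same lemma,
\begin{equation}\label{eq:test}
c\int D(x,x-z)\le-\tau\langle Az+Wz^q-b,Lz\rangle\le\tau\big(\langle Lb,z\rangle-\langle Az,Lz\rangle\big).
\end{equation}
For scalar $f$ and $g=-\Delta f$, the function $Lf$ is a constant multiple of
\[
\theta\mapsto\int_{\R^p}\big(g(\theta)-g(\theta+u)\big)|u|^{-p-\alpha}\,du.
\]
As $0<\alpha<1$, we get $\|Lf\|_\infty\le C\|f\|_{C^3}$. Taking $f=v\tr b$ for a fixed vector $v$ and using \eqref{eq:apriori}, we find $|v\tr Lb(\theta)|\le C(E+\Phi(v))$ for all $v$ and $\theta$. Hence $\langle Lb,z\rangle\le CE$.

For the other term, write
\[
\langle Az,Lz\rangle=\langle AL^{1/2}z,L^{1/2}z\rangle+\sum_{j=1}^p\langle\bar A_j[L^{1/2},\cos\theta_j]z,L^{1/2}z\rangle.
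\]
The symbol $|k|^{1+\alpha/2}$ changes by at most $C(1+|k|)^{\alpha/2}$ between neighboring lattice points. Parseval's identity and Young's inequality therefore give
\[
\langle Az,Lz\rangle\ge\sum_k\Big(\tfrac12|k|^{2+\alpha}-C(1+|k|)^\alpha\Big)\|\hat z_k\|_K^2\ge-C\int\|z\|_K^2\ge-CE.
\]
Inserting both bounds into \eqref{eq:test} proves the claim.
\end{proof}

Fix a smooth radial function $\chi$ on $\R^p$ that equals $1$ for $|k|\le1/2$ and $0$ for $|k|\ge1$. Let $S_j$ be the multiplier with symbol $\chi(2^{-j}k)$, and put
\[
x^{(j)}:=(S_j-S_{j-1})x,\qquad \varepsilon_j:=E\,2^{-(2+\alpha)j}.
\]
Then $S_0x$ is constant and $x=S_0x+\sum_{j\ge1}x^{(j)}$.

\begin{proposition}[Dyadic blocks]\label{prop:blocks}
For $j\ge1$ and $1\le l\le p$,
\[
\int D(x,x^{(j)})\le C\varepsilon_j,\qquad\int\|\partial_{\theta_l}x^{(j)}\|_W^{q+1}\le C2^{(q+1)j}\varepsilon_j.
\]
\end{proposition}
\begin{proof}
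The three terms of $D$ define seminorms with $\int D(x,u)=[u]_K^2+[u]_x^2+[u]_W^{q+1}$. The first and third are translation invariant. Take $\tau=2^{-(2+\alpha)j}$ and $e=x-x_\tau$, so that $\int D(x,e)\le C\varepsilon_j$. Comparing symbols shows that
\begin{equation}\label{eq:conv}
x^{(j)}(\theta)=\int_{\R^p}G(u)\,e(\theta-2^{-j}u)\,du,\qquad\hat G(k)=\big(\chi(k)-\chi(2k)\big)\big(1+|k|^{-2-\alpha}\big).
\end{equation}
Here $G$ is a Schwartz function independent of $j$. Minkowski's inequality gives the required bounds on $[x^{(j)}]_K$ and $[x^{(j)}]_W$. Moving a derivative onto $G$ gives the bound on $[\partial_{\theta_l}x^{(j)}]_W$.

It remains to treat $[x^{(j)}]_x$. Since $2+\alpha<q+1$, the bounds just proved imply, for $v\in\R^p$,
\[
[x(\cdot+v)-x]_W\le C\sum_{i\ge1}\min\{1,2^i|v|\}\,\varepsilon_i^{1/(q+1)}\le C\big(E|v|^{2+\alpha}\big)^{1/(q+1)}.
\]
A change of variables and H\"older's inequality then yield
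\[
[e(\cdot-v)]_x^2\le C[e]_x^2+C[x(\cdot+v)-x]_W^{q-1}[e]_W^2\le C\varepsilon_j(1+2^j|v|)^3.
\]
As $G$ decays rapidly, \eqref{eq:conv} gives $[x^{(j)}]_x^2\le C\varepsilon_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:A} and~\ref{ass:W}, there is $C=C(p,q,\kappa)$ such that
\[
\tfrac12e_r(\mu_\Gamma)^2\le\gamma_r(\mu_\Gamma)\le CE\,r^{-(2+1/q)/p}\qquad\text{for all }r\ge1.
\]
For any number of independent uniform samples with equal weights, the global minimizers in \eqref{eq:minimizer} satisfy $\mathbb E\|X-X_r\|_\cP^2\le CE\,r^{-(2+1/q)/p}$.
\end{theorem}
\begin{proof}
Choose $J\ge0$ with $2^{Jp}\le r<2^{(J+1)p}$ and let $z=S_Jx$. Summing Proposition~\ref{prop:blocks} over $j>J$ in each of the three seminorms gives $\int D(x,x-z)\le C\varepsilon_J$. The function $z$ is even in each $\theta_l$, so it is a polynomial in $\xi$ of degree less than $2^J$ in each variable. Its values span a space of dimension at most $r$. The image of the normalized measure on $\T^p$ has density at least $\pi^{-p}$ on $\Gamma$. Hence \eqref{eq:gap} gives $\gamma_r(\mu_\Gamma)\le C\varepsilon_J$. The last claim follows from \eqref{eq:minimizer} and $\mathbb E\,\gamma_r(\hat\mu_n)\le\gamma_r(\mu_\Gamma)$.
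\end{proof}

\section{Lower bounds}\label{sec:lower}
We construct solutions whose components change sign across about $N^p$ different hyperplanes in $\Gamma$. Finite differences turn these components into almost orthogonal ridge functions. Ridge functions with vanishing moments are used in a similar way by Siegel and Xu \cite{SX} for shallow neural networks.

For an integer $N$, let $\mathcal I$ consist of the pairs $(j,\nu)$ with $j\in\Z$, $|j|\le2pN$ and $\nu\in\{0,\dots,N-1\}^{p-1}$. Thus $|\mathcal I|\asymp N^p$. Define $B\colon\R^{p+1}\to\R^{\mathcal I}$ by
\[
(B\lambda)_{j,\nu}:=-j\lambda_0+N\lambda_1+\nu\cdot(\lambda_2,\dots,\lambda_p).
\]

\begin{lemma}\label{lem:ridge}
There are $\rho_0,c_0\in(0,1)$ and $N_0$, depending only on $p$ and $q$, with the following property. Let $N\ge N_0$ and $\phi\in\{\phi_0,\phi_1\}$. Let $\lambda\colon\Gamma\to\R^{p+1}$ be $2$-Lipschitz with $|\lambda(\xi)-(1,\xi)|\le\rho_0$. Then every subspace $V\subset\R^{\mathcal I}$ of dimension at most $c_0N^p$ satisfies
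\[
\int_\Gamma\dist\big(\phi(B\lambda(\xi)),V\big)^2\,d\mu_\Gamma\ge c_0N^{p-1}.
\]
\end{lemma}
\begin{proof}
{\em Step 1: localization.} For $a\in[1/2,2]$, let $\psi_a:=\Delta_1^{p+1}[\phi(a\,\cdot)]$. We have $|\psi_a(t)|\le C(1+|t|)^{-2/3}$. Hence $(a,t)\mapsto(\psi_a(t-j))_{j\in\Z}$ is continuous into $\ell^2(\Z)$. This sequence is nonzero for $a=1$, since otherwise $j\mapsto\phi(t+j)$ would be a strictly increasing polynomial of sublinear growth. Periodicity in $t$ and compactness give
\begin{equation}\label{eq:psi}
\inf_t\sum_j\psi_1(t-j)^2=:2c_1>0,\qquad\lim_{a\to1}\sup_t\sum_j\big(\psi_a(t-j)-\psi_1(t-j)\big)^2=0.
\end{equation}
For $|j|\le pN$ and $N\ge2$, put
\[
(Ty)_{j,\nu}:=\sum_{l=0}^{p+1}(-1)^{p+1-l}\binom{p+1}{l}y_{j-l,\nu}.
\]
Then $\|T\|\le2^{p+1}$. With $\zeta=(\zeta_1,\zeta'):=(\lambda_1,\dots,\lambda_p)/\lambda_0$, the entries of $T\phi(B\lambda)$ are $\psi_{\lambda_0}(N\zeta_1+\nu\cdot\zeta'-j)$. Let $u(\zeta)$ be the same vector with $\psi_1$ in place of $\psi_{\lambda_0}$. On $Q:=[-1/2,1/2]^p$ we have $|N\zeta_1+\nu\cdot\zeta'|\le pN/2$. Therefore $|u(\zeta)|^2\ge c_1N^{p-1}$ on $Q$ if $N_0$ is large.

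{\em Step 2: almost orthogonality.} The function $\phi'$ is nonnegative, even, locally integrable and nonincreasing on $(0,\infty)$. By telescoping, $\Delta_1\phi'\in L^1(\R)$. Thus $\Delta_1^2\phi$ and its derivative are integrable, and
\[
|\hat\psi_1(\omega)|\le C\min\{|\omega|,2\}^{p-1}(1+|\omega|)^{-1}.
\]
For a vector $f$, let $f_\nu(\omega):=\sum_jf_{j,\nu}e^{-ij\omega}$. Extend the integration in $\zeta_1$ to $\R$ and apply Plancherel's theorem. Then, for each $\omega$, extend the integration in each remaining variable to a whole number of periods $2\pi/|\omega|$. This gives
\begin{align*}
\int_Q|f\tr u(\zeta)|^2d\zeta
&\le\frac1{2\pi N}\int_\R|\hat\psi_1(\omega)|^2\int_{[-1/2,1/2]^{p-1}}\Big|\sum_\nu f_\nu(\omega)e^{i\omega\nu\cdot\zeta'}\Big|^2d\zeta'\,d\omega\\
&\le\frac1{2\pi N}\int_\R|\hat\psi_1(\omega)|^2\Big(1+\frac{2\pi}{|\omega|}\Big)^{p-1}\sum_\nu|f_\nu(\omega)|^2d\omega\le\frac CN|f|^2.
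\end{align*}
The last step uses that the $f_\nu$ are $2\pi$-periodic and that the weight is at most $C/(1+\omega^2)$. Summing over an orthonormal basis of $TV$, we obtain for small $c_0$
\begin{equation}\label{eq:distu}
\int_Q\dist(u(\zeta),TV)^2d\zeta\ge c_1N^{p-1}-\frac CN\dim V\ge\frac{c_1}2N^{p-1}.
\end{equation}

{\em Step 3: change of parameters.} For small $\rho_0$, the map $\xi\mapsto\zeta(\xi)$ is $C$-Lipschitz and within $1/2$ of the identity. It takes every value $\zeta^*\in Q$, by Brouwer's theorem applied to $\xi\mapsto\zeta^*+\xi-\zeta(\xi)$. The area formula and \eqref{eq:distu} give $\int\dist(u(\zeta(\xi)),TV)^2d\mu_\Gamma\ge c_2N^{p-1}$, with $c_2$ independent of $\rho_0$. By \eqref{eq:psi}, we may decrease $\rho_0$ so that $|T\phi(B\lambda)-u(\zeta)|^2\le c_2N^{p-1}/4$. The triangle inequality and $\|T\|\le2^{p+1}$ prove the claim, after decreasing $c_0$.
\end{proof}

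\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is a system with $m\le Cr$, $\max_\Gamma\|b\|_{K^{-1}}\le1$, $E\le1/2$ and
\[
e_r(\mu_\Gamma)^2\ge c\,r^{-(2+1/q)/p}.
\]
It can be chosen in either of the following classes:
\begin{itemize}
\item[(a)] $A(\xi)\equiv K$ and $b$ is affine;
\item[(b)] $b$ is constant and Assumption~\ref{ass:A} holds with any prescribed $\kappa>1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take the least $N\ge N_0$ with $c_0N^p\ge r$. With $\epsilon:=N^{-p-1-\alpha}$ and a constant $\rho>0$, set
\[
A=K:=\epsilon(I+\rho\epsilon BB\tr),\qquad W:=\epsilon I,\qquad b(\xi):=\epsilon B(1,\xi).
\]
The system reads $x+x^q=B\lambda$, where $\lambda:=(1,\xi)-\rho\epsilon B\tr x$. Hence
\[
x=\phi_1(B\lambda),\qquad\lambda+\rho\epsilon B\tr\phi_1(B\lambda)=(1,\xi).
\]
The left side of the second equation is the identity plus a monotone map vanishing at zero. So $\lambda$ is a $1$-Lipschitz function of $\xi\in\R^p$, and $|\lambda|\le|(1,\xi)|$. The matrix $B$ has $O(N^p)$ entries, each of size $O(N)$. On $\Gamma$ this gives $|B\tr\phi_1(B\lambda)|\le CN^{p+1+\alpha}$, and thus $|\lambda-(1,\xi)|\le C\rho$. Fix $\rho$ so that this is at most $\rho_0/2$. Since $K\succeq\epsilon I$, Lemma~\ref{lem:ridge} yields
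\[
e_r(\mu_\Gamma)^2\ge\epsilon c_0N^{p-1}=c_0N^{-2-\alpha}.
\]
Moreover, $\|z\|_K^2\ge\rho\epsilon^2|B\tr z|^2$ implies $\|b(\xi)\|_{K^{-1}}^2\le(p+1)/\rho$. Multiply the system by $\rho/(p+1)$. Now $b$, and hence its first derivatives, have dual norm at most one on $\Gamma$, and \eqref{eq:Ebounds} gives $E\le1/2$.

(b) Write the load from (a) as $b_0+b_1(\xi)$ with $b_1$ linear. Both terms have dual norm at most one on $\Gamma$. Denote the solution from (a) by $\tilde x(\xi)$, $\xi\in\R^p$. By strong monotonicity it is $C$-Lipschitz in $\|\cdot\|_K$. Add a scalar unknown $x_0$ and consider
\[
M(x_0+x_0^q)-b_1(\xi)\tr x=2M,\qquad Kx+Wx^q-x_0b_1(\xi)=b_0.
\]
The linear part is symmetric and lies between $(1\pm M^{-1/2})\diag(M,K)$. For large $M$, Assumption~\ref{ass:A} holds with the lower of these matrices as the new $K$.

The second equation gives $x=\tilde x(x_0\xi)$ and $\|x\|_K\le1+|x_0|$. The first gives
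\[
x_0=\phi_1\big(2+M^{-1}b_1(\xi)\tr\tilde x(x_0\xi)\big).
\]
As $\phi_1(2)=1$ and $\phi_1'\le1$, it follows for large $M$ that $|x_0-1|\le C/M$ and that $x_0$ is $C/M$-Lipschitz in $\xi$. For a large constant $M$, Lemma~\ref{lem:ridge} therefore applies to $\xi\mapsto\lambda(x_0(\xi)\xi)$. It bounds the error in the components $x$ from below, as in (a). Multiplication by a constant normalizes the load.
\end{proof}

\begin{remark}\label{rem:sv}
Let $\sigma_\ell^2:=e_{\ell-1}(\mu_\Gamma)^2-e_\ell(\mu_\Gamma)^2$ define the weighted singular values. Since $\ell\sigma_{2\ell}^2\le e_\ell^2\le m\sigma_\ell^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the supremum of $\sigma_\ell/\sqrt E$ has order $\ell^{-1/2-(1+1/(2q))/p}$. For $p=1$ and $q=3$, this is $\ell^{-5/3}$.

Superalgebraic decay is not uniform in the unweighted norm either. For $A=K=W=I$ and $b=B(1,\xi)$, we have $|b|^2\le CN^{p+2}$, so Lemma~\ref{lem:ridge} gives $e_r(\mu_\Gamma)\ge c\,r^{-3/(2p)}\max_\Gamma|b|$.
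\end{remark}

The matrices in Theorem~\ref{thm:lower} were designed for the purpose. For the optimality gap, any matrices will do.

\begin{theorem}\label{thm:loads}
Let $A$, $K$ and $W$ satisfy Assumptions~\ref{ass:A} and~\ref{ass:W}, and let $m\ge Cr$. Then there is an affine load for which $\gamma_r(\mu_\Gamma)\ge cE\,r^{-(2+1/q)/p}$.
\end{theorem}
\begin{proof}
A diagonal change of variables preserves $\gamma_r$, $E$ and $\kappa$, so assume $W=I$. Choose $N$ as before and identify $\mathcal I$ with a subset of the coordinates. Let $b_*(\xi)$ be $B(1,\xi)$ padded with zeros, and take $b=t^qb_*$ with $t>0$. By \eqref{eq:Ebounds}, $E\le Ct^{q+1}N^{p+1+\alpha}$.

The function $J^0_\xi(z):=\frac1{q+1}\sum_iz_i^{q+1}-z\tr b_*(\xi)$ is minimized by $y=\phi_0(b_*(\xi))$. Using $J_\xi(x(\xi))\le J_\xi(ty)$, we get
\[
t^{-q-1}\big(J_\xi(tz)-J_\xi(x(\xi))\big)\ge J^0_\xi(z)-J^0_\xi(y)-\tfrac12t^{1-q}y\tr A(\xi)y.
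\]
The last term tends to zero as $t\to\infty$, uniformly in $\xi$ and $z$. Let $e$ be the restriction of $z-y$ to $\mathcal I$, and let $\delta:=\sqrt{c_0}/2$. For each $\nu$, at most two indices $j$ have $|y_{j,\nu}|<1$. At these indices use $e_i^{q+1}\ge\delta^{q-1}(e_i^2-\delta^2)$, and at the others use $y_i^{q-1}e_i^2\ge e_i^2$. By \eqref{eq:scalar},
\[
J^0_\xi(z)-J^0_\xi(y)\ge c\,\delta^{q-1}\big(|e|^2-\tfrac12c_0N^{p-1}\big).
\]
Lemma~\ref{lem:ridge} with $\phi=\phi_0$ now gives $\gamma_r(\mu_\Gamma)\ge ct^{q+1}N^{p-1}\ge cEN^{-2-\alpha}$ for large $t$.
\end{proof}

\section{Dependence on the strength of the nonlinearity}\label{sec:strength}
Throughout this section $p=1$, $q=3$ and $b$ is affine. We say that the nonlinearity has {\em strength at most} $\Lambda\ge1$ if
\begin{equation}\label{eq:strength}
E\,\|z\|_W^4\le\Lambda\|z\|_K^4\qquad\text{for all }z\in\R^m.
\end{equation}
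For a finite element system, $\Lambda$ can be taken proportional to the product of the load energy, the reaction coefficient and the fourth power of the discrete embedding constant of $H^1_0$ into $L^4$. Condition \eqref{eq:strength} is unchanged when the system is multiplied by a constant.

\subsection{Upper bound}
We normalize $E=1$. The first step is an adaptive partition in the manner of Birman and Solomyak \cite{BiS}.

\begin{lemma}\label{lem:partition}
For every integer $N\ge1$, the interval $\Gamma$ can be split into at most $C_0N$ intervals of length at most $1/N$, on each of which $\|x(\xi)-x(\xi')\|_W\le N^{-7/12}$. Here $C_0$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
We work in $\theta\in[0,\pi]$ and denote by $\osc_Q$ the oscillation on $Q$ in $\|\cdot\|_W$. For smooth $f$,
\[
(\osc_Qf)^4\le|Q|^3\int_Q\|f'\|_W^4,\qquad(\osc_Qf)^4\le16\int_Q\Big(\frac{\|f\|_W^4}{|Q|}+4\|f\|_W^3\|f'\|_W\Big).
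\]
Let $Q$ range over the $2^J$ dyadic intervals of level $J$. Apply the first bound to $x^{(j)}$ for $j\le J$, and the second for $j>J$. By Proposition~\ref{prop:blocks}, $\sum_Q(\osc_Qx^{(j)})^4$ is at most $C2^{-3J+5j/3}$ in the first case and $C2^{-4j/3}$ in the second. Summing fourth roots gives $\sum_Q(\osc_Qx)^4\le C2^{-4J/3}$.

Starting from $[0,\pi]$, bisect each interval that is longer than $1/N$ or has oscillation above $N^{-7/12}$. There are $O(N)$ bisections at the levels with $2^J<\pi N$. At each higher level there are at most $CN^{7/3}2^{-4J/3}$, and these numbers also sum to $O(N)$. The image of the final partition under the cosine has the stated properties.
\end{proof}

\begin{proposition}[Local approximation]\label{prop:local}
Let $I$ be an interval from Lemma~\ref{lem:partition}.
\begin{itemize}
\item[(a)] The linear interpolant $z$ of $x$ satisfies $J_\xi(z(\xi))-J_\xi(x(\xi))\le CN^{-7/3}$ on $I$.
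\item[(b)] Suppose that \eqref{eq:strength} holds and $N\ge C_*\Lambda^{3/7}$, where $C_*=C_*(\kappa)$ is large. For every $k\ge1$, some polynomial $z$ of degree at most $k$ satisfies $J_\xi(z(\xi))-J_\xi(x(\xi))\le CN^{-7/3}4^{-k}$ on $I$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $I=[\xi_0,\xi_0+h]$, $\eta=N^{-7/12}$, $x_0=x(\xi_0)$ and $d=x(\xi_0+h)-x_0$. Then $\|d\|_W\le\eta$. Subtract the equations at the endpoints and test with $d$. Monotonicity and \eqref{eq:apriori} give
\[
\|d\|_K^2\le h\,d\tr\big(b'-\bar A_1(x_0+d)\big)\le Ch,
\]
so $h\|d\|_K\le CN^{-3/2}\le C\eta^2$. The residual $R(\tau):=F(x_0+\tau d,\xi_0+\tau h)$ is a cubic polynomial vanishing at $0$ and $1$. Therefore
\begin{equation}\label{eq:residual}
R(\tau)=(\tau^2-\tau)\big(h\bar A_1d+3W(x_0d^2)\big)+(\tau^3-\tau)Wd^3.
\end{equation}

(a) Let $0\le\tau\le1$, $z=x_0+\tau d$, $e=z-x(\xi_0+\tau h)$ and $D=D(z,e)$. We have $|x_{0,i}|\le|z_i|+|d_i|$. Thus \eqref{eq:gap}, \eqref{eq:residual} and H\"older's inequality give
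\[
cD\le e\tr R(\tau)\le C\big(\eta^2D^{1/2}+\eta^3D^{1/4}\big).
\]
Hence $D\le C\eta^4$, and \eqref{eq:gap} proves (a).

(b) On $\mathbb C^m$, put $\|e\|_0^2:=\|e\|_K^2+\sum_iw_ix_{0,i}^2|e_i|^2$, with dual norm $\|\cdot\|_*$. Applying \eqref{eq:strength} to real and imaginary parts gives $\|e\|_W\le\Lambda^{1/4}\|e\|_0$. By H\"older's inequality,
\begin{equation}\label{eq:products}
\|W(x_0uv)\|_*\le\|u\|_W\|v\|_W,\qquad\|W(uvv')\|_*\le\Lambda^{1/4}\|u\|_W\|v\|_W\|v'\|_W.
\end{equation}
The Jacobian $H:=A(\xi_0)+3W\diag(x_0^2)$ satisfies $\|H^{-1}f\|_0\le\|f\|_*$. Set $\varrho:=\Lambda^{1/4}\eta\le C_*^{-7/12}\le1$. By \eqref{eq:residual} and \eqref{eq:products}, $\|R(\tau)\|_*\le C_1\eta^2$ for complex $|\tau|\le2$, with $C_1$ independent of $C_*$.

Consider the map
\[
e\mapsto e-H^{-1}F(x_0+\tau d+e,\xi_0+\tau h)
\]
on the ball $\|e\|_0\le2C_1\eta^2$. There $v:=\tau d+e$ satisfies $\|v\|_W\le(2+2C_1)\eta$. The derivative of the map is $-H^{-1}\big(\tau h\bar A_1+W\diag(6x_0v+3v^2)\big)$. By \eqref{eq:products}, its norm is at most $C(h+\varrho+\varrho^2)$, which is below $1/2$ for large $C_*$. The map is therefore a contraction of the ball into itself. Its iterates from zero are polynomials in $\tau$ with real coefficients, and they converge uniformly for $|\tau|\le2$ to a function $e(\tau)$, holomorphic in the interior. By uniqueness, $x(\xi_0+\tau h)=x_0+\tau d+e(\tau)$ for $0\le\tau\le1$.

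By Cauchy's estimates, the Taylor remainder $u$ after degree $k$ satisfies $\|u\|_0\le C\eta^22^{-k}$ on $[0,1]$. Hence $\|u\|_W\le C\eta2^{-k}$. Since $\|x(\xi)-x_0\|_W\le\eta$ on $I$,
\[
D(x(\xi),u)\le2\|u\|_0^2+2\eta^2\|u\|_W^2+\|u\|_W^4\le C\eta^44^{-k}.
\]
Now \eqref{eq:gap} proves (b).
\end{proof}

\begin{theorem}\label{thm:expupper}
Let $p=1$, $q=3$, let $b$ be affine, and let \eqref{eq:strength} hold. For every probability measure $\mu$ on $\Gamma$ and every $r\ge1$,
\[
\tfrac12e_r(\mu)^2\le\gamma_r(\mu)\le CE\,r^{-7/3}\exp(-cr\Lambda^{-3/7}).
\]
\end{theorem}
\begin{proof}
A piecewise polynomial of degree $k$ on at most $C_0N$ intervals takes its values in a space of dimension at most $C_0N(k+1)$. Let $N_*:=\lceil C_*\Lambda^{3/7}\rceil$. If $r\ge2C_0N_*$, apply Proposition~\ref{prop:local}(b) with $N=N_*$ and $k+1=\lfloor r/(C_0N_*)\rfloor$. At every $\xi$ the gap is at most
\[
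CN_*^{-7/3}4^{-k}\le Cr^{-7/3}(k+2)^{7/3}4^{-k}\le Cr^{-7/3}2^{-k}.
\]
For smaller $r$, the exponential factor in the claim is bounded below. If $r\ge2C_0$, apply Proposition~\ref{prop:local}(a) with $N=\lfloor r/(2C_0)\rfloor$. Otherwise take $z=0$, whose gap is at most $E$.
\end{proof}

\subsection{Lower bound}
We first build a system of bounded strength that produces many independent functions of a scalar input. We then drive $N$ copies of it by inputs localized in different parts of $\Gamma$. All constants in this subsection are absolute.

Let $k\ge2$ be even and $M:=8k+1$. Regard $u\in\R^M$ as a function on the grid $\vartheta\in(2\pi/M)\Z$ modulo $2\pi$. Write $u=\sum_{|l|\le4k}\hat u_le^{il\vartheta}$ and $(u,v):=M^{-1}u\tr v$. Let $H$ be the real symmetric matrix that multiplies $\hat u_l$ by $h_l:=\max\{1,(l^2-1)/8\}$. Since $\sum_lh_l^{-1}\le C$,
\begin{equation}\label{eq:embedding}
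(u,u)\le(Hu,u),\qquad\max_\vartheta|u(\vartheta)|^2\le C(Hu,u).
\end{equation}
Let $U(s)$ solve $Hu+u^3=2s\cos\vartheta$. Put $\bar s:=\phi_1(1/2)/16$ and $\mathcal L:=\{2k+1,2k+3,\dots,4k-1\}$.

\begin{lemma}\label{lem:harmonics}
We have $|\hat U_l(s)|\le|8s|^l$ for $l\in\mathcal L$ and $|s|\le1/8$. There are $s_1,\dots,s_k\in[\bar s/4,\bar s]$ such that the $k\times k$ matrix $G=[\hat U_l(s_i)]_{l\in\mathcal L,\,i\le k}$ has $k/2$ singular values that are at least $e^{-C_2k}$.
\end{lemma}
\begin{proof}
The norm $\sum_l|\hat u_l|$ is submultiplicative. For complex $|s|\le1/8$, the map $u\mapsto H^{-1}(2s\cos\vartheta-u^3)$ is a contraction of the ball of radius $1/2$ in this norm. Thus $U$ extends holomorphically to this disc, with $\sum_l|\hat U_l(s)|\le1/2$.

By induction on $d\le4k$, the coefficient of $s^d$ in $U$ contains only frequencies $|l|\le d$. Its Fourier coefficient $g_d$ at frequency $d$ satisfies
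\[
g_0=0,\qquad g_1=1,\qquad h_dg_d=-\sum_{d_1+d_2+d_3=d}g_{d_1}g_{d_2}g_{d_3}\quad(d\ge2).
\]
For $j\ge1$, there are exactly $j(j+1)/2=h_{2j+1}$ ordered triples of positive odd integers with sum $2j+1$. Hence $g_{2j}=0$ and $g_{2j+1}=(-1)^j$. It follows that $\hat U_l(s)=\pm s^l+O(s^{l+1})$ for $l\in\mathcal L$, and the Schwarz lemma gives the first claim.

Set $a_i:=(k+i)/(2k)$ for $1\le i\le k$. As $\sum_{l\in\mathcal L}l=3k^2$, the function
\[
f(s):=s^{-3k^2}\det[\hat U_l(a_is)]
\]
is holomorphic on the disc. Hadamard's inequality and the maximum principle give $|f|\le8^{3k^2}$. The Vandermonde formula and $j!/k^j\ge e^{-k}$ give
\[
|f(0)|=\prod_ia_i^{2k+1}\prod_{i<i'}(a_{i'}^2-a_i^2)\ge2^{-k(2k+1)}\prod_{j=1}^{k-1}\frac{j!}{(2k)^j}\ge e^{-Ck^2}.
\]
Let $S=[\bar s/2,\bar s]$, and let $\omega\in(0,1)$ be the harmonic measure of $S$ at the origin in the disc slit along $S$. The two-constants theorem \cite[Sec.~4.3]{Ran} states that $|f(0)|\le(\max_S|f|)^\omega(\sup|f|)^{1-\omega}$. So some $s_*\in S$ has $|f(s_*)|\ge e^{-Ck^2}$. With $s_i:=a_is_*$ we get $|\det G|\ge e^{-Ck^2}$. All singular values of $G$ are at most $\sqrt k$. Hence $|\det G|\le k^{k/4}\sigma_{k/2}(G)^{k/2}$, which proves the second claim.
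\end{proof}

\begin{theorem}\label{thm:explower}
Let $p=1$ and $q=3$. There is an absolute constant $\Lambda_0$ with the following property. For all $\Lambda\ge\Lambda_0$ and $r\ge1$, there are a system with $A\equiv K$, affine $b$ and strength at most $\Lambda$, and a uniform measure $\mu$ on finitely many samples, such that
\[
e_r(\mu)^2\ge cE\,r^{-7/3}\exp(-Cr\Lambda^{-3/7}).
\]
\end{theorem}
\begin{proof}
{\em Step 1: one block.} For $t\in\R$, consider the following system in $(y_+,y_-,u)\in\R^{2+M}$:
\begin{equation}\label{eq:block}
y_\pm+y_\pm^3\mp\tfrac1{32}(2\cos\vartheta,u)=t\pm1,\qquad\tfrac1M\Big(Hu+u^3-\tfrac{y_+-y_-}{32}\,2\cos\vartheta\Big)=0.
\end{equation}
Its linear part is symmetric, with quadratic form at least $\frac12\big(y_+^2+y_-^2+(Hu,u)\big)$. Put $s=s(t):=(y_+-y_-)/32$, $\beta:=(2\cos\vartheta,u)$ and $a:=1+\beta/32$. Then
\[
u=U(s),\qquad s=\tfrac1{32}\big(\phi_1(t+a)-\phi_1(t-a)\big).
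\]
Testing the equation for $u$ gives $\beta^2\le2(u,u)\le2s\beta$. Also $|s|\le|a|/16$, so $|a-1|\le|a|/256$ and $a\in[1/2,2]$. Consequently
\[
s(0)\ge\bar s,\qquad0<s(t)\le\min\{1/8,\,C|t|^{-2/3}\}.
\]
By continuity, there are $t_i\in[0,T_0]$ with $s(t_i)=s_i$, where $T_0$ is an absolute constant.

{\em Step 2: many blocks.} Take $N$ uncoupled copies of \eqref{eq:block}, indexed by $0\le j<N$. In copy $j$ set $t=T(N\xi-j)$, where $T\ge2T_0$ is a constant to be fixed. Multiply the whole system by $N^{-7/3}$ and let $K$ be its linear part. Let $\mu$ be uniform on the $Nk$ points $(j'+t_i/T)/N$, where $0\le j'<N$ and $1\le i\le k$.

Form the $Nk\times Nk$ matrix $Y$ whose column for a given sample lists the coefficients $\hat u_l$, $l\in\mathcal L$, of all copies. Its diagonal blocks equal $G$. In the block $(j,j')$ with $j\ne j'$ we have $|t|\ge T|j-j'|/2$. For large $T$, Lemma~\ref{lem:harmonics} bounds its entries by $\big(C(T|j-j'|)^{-2/3}\big)^{2k}$. The off-diagonal part of $Y$ thus has absolute row and column sums at most $Ck(CT^{-2/3})^{2k}$. We fix $T$, independently of $k$ and $N$, so that this is at most $\frac12e^{-C_2k}$. Then $Y$ has $Nk/2$ singular values that are at least $\frac12e^{-C_2k}$.

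The listed coefficients of any vector $z$ depend linearly on $z$, and their squared moduli sum to at most $2N^{7/3}\|z\|_K^2$. For $r\le Nk/4$, the Eckart--Young theorem therefore gives
\begin{equation}\label{eq:final}
e_r(\mu)^2\ge\tfrac1{32}N^{-7/3}e^{-2C_2k}.
\end{equation}

{\em Step 3: strength.} Only $2N$ components carry a load. Their weights are $N^{-7/3}$, and their loads and load derivatives are $O(N^{-4/3})$. The second bound in \eqref{eq:Ebounds} gives $E\le C$. By \eqref{eq:embedding}, $E\|z\|_W^4\le\Lambda_0N^{7/3}\|z\|_K^4$ for an absolute $\Lambda_0\ge1$. Choose
\[
N:=\min\big\{r,\lfloor(\Lambda/\Lambda_0)^{3/7}\rfloor\big\},\qquad k:=4\lceil r/N\rceil.
\]
Then \eqref{eq:strength} holds, $N\le r\le Nk/4$, and $k\le4+Cr\Lambda^{-3/7}$. The claim follows from \eqref{eq:final}.
\end{proof}

\begin{remark}
Let $\Lambda\ge\Lambda_0$ and let $\varepsilon$ be below a small constant. By Theorems~\ref{thm:expupper} and~\ref{thm:explower}, the least rank that guarantees $e_r\le\varepsilon\sqrt E$ in this class has order
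\[
\varepsilon^{-6/7}\quad\text{if }\varepsilon\ge\Lambda^{-1/2},\qquad\quad\Lambda^{3/7}\Big(1+\log\frac1{\varepsilon\sqrt\Lambda}\Big)\quad\text{if }\varepsilon\le\Lambda^{-1/2}.
\]
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For power nonlinearities and uniformly distributed parameters, the best version of the approximability theorem of \cite{SV} that is uniform in $m$ and $W$ has the rate $r^{-(1+1/(2q))/p}$ in the preconditioned norm. Global minimization of the rank-constrained energy achieves this rate. For one parameter, a cubic term and affine loads, the worst-case transition to exponential convergence occurs at rank of order $\Lambda^{3/7}$.

Some questions are left open. For $p\ge2$, we have not determined the worst case over arbitrary sample sets or the dependence on $\Lambda$. Theorem~\ref{thm:loads} settles the optimality gap for finite element matrices, but the exponent of $e_r$ within that class, or for $K=I$, may be larger. Finally, the upper bounds concern global minimizers, and they do not assert that a Riemannian method finds one.

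\appendix
\section{Proof of Lemma~\ref{lem:positive}}\label{app}

\paragraph{Step 1: reductions.}
Suppose that the lemma holds for $p=1$. Applying it to $t\mapsto y(\theta+t\nu)$ with $\nu\in\Z^p$ and integrating in $\theta$ gives
\[
\sum_k|k\cdot\nu|^{2+\alpha}\,\hat y_k\,\overline{\widehat{(y^q)}_k}\ge0.
\]
By homogeneity and continuity this holds for all $\nu\in\R^p$. Averaging over the unit sphere proves the lemma for general $p$.

So let $p=1$. By density, assume that $y$ is a nonconstant trigonometric polynomial. Put $v:=y^q$ and $\phi:=\phi_0$. Then $y=\phi(v)$, and $vv'\ne0$ except at finitely many points in a period. For $\delta>0$, let $G(h):=(h+\delta)^{-1-\alpha}$ and
\[
Q_\delta:=\int_0^\infty\!\!\int_0^{2\pi}\big(h^2y'v'-\Delta_hy\,\Delta_hv\big)\,dt\;G''(h)\,dh.
\]
By Parseval's identity,
\[
Q_\delta=2\pi\sum_k\hat y_k\overline{\hat v_k}\int_0^\infty\big(k^2h^2-4\sin^2(kh/2)\big)G''(h)\,dh.
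\]
As $\delta\downarrow0$, the last integral increases to a positive constant times $|k|^{2+\alpha}$. It suffices to prove $Q_\delta\ge0$.

\paragraph{Step 2: counting crossings.}
For $v_1<v_2$,
\[
(v_2-v_1)\big(\phi(v_2)-\phi(v_1)\big)=\iint_{v_1<a<b<v_2}\big(\phi'(a)+\phi'(b)\big)\,da\,db.
\]
Hence
\begin{equation}\label{eq:layers}
\int_0^\infty\!\!\int_0^{2\pi}\Delta_hy\,\Delta_hv\;G''(h)\,dt\,dh=\iint_{a<b}\big(\phi'(a)+\phi'(b)\big)\,\Omega(a,b)\,da\,db.
\end{equation}
Here $\Omega(a,b)$ is the integral of $G''(h)$ over those $(t,h)\in[0,2\pi)\times(0,\infty)$ for which one of $v(t)$, $v(t+h)$ is below $a$ and the other is above $b$.

Call an open interval $I$ a {\em crossing} if $a<v<b$ on $I$ and $v$ takes both values $a$ and $b$ at its endpoints. Distinct crossings are disjoint. Each interval $[t,t+h]$ counted in $\Omega$ contains a crossing. For a fixed $I$, the set of $t\in\R$ with $I\subset[t,t+h]$ has measure $(h-|I|)_+$. Summing over crossings modulo $2\pi$, we get
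\[
\Omega(a,b)\le\sum_I\int_0^\infty(h-|I|)_+G''(h)\,dh=\sum_IG(|I|).
\]
Let $\ell:=b-a$ and $\ell_I:=\int_I|v'|\ge\ell$. Since $G$ is decreasing and convex, Jensen's inequality for the measure $|v'|\,dt/\ell_I$ gives
\[
G(|I|)\le G\Big(\frac{\ell|I|}{\ell_I}\Big)\le\frac1\ell\int_IG\Big(\frac\ell{|v'|}\Big)|v'|\,dt.
\]
Insert this into \eqref{eq:layers} and enlarge the union of the crossings to $\{a<v<b\}$. For fixed $t$ and $\ell$,
\[
\int_{v-\ell}^v\big(\phi'(a)+\phi'(a+\ell)\big)\,da=\phi(v+\ell)-\phi(v-\ell).
\]
After the substitution $\ell=h|v'|$, we find that \eqref{eq:layers} is at most
\[
\int_0^{2\pi}|v'|\int_0^\infty\big(\phi(v+h|v'|)-\phi(v-h|v'|)\big)\frac{G(h)}h\,dh\,dt.
\]
Now use $\int_0^\infty h^2G''=2\int_0^\infty G$, the identity $y'v'=\phi'(v)|v'|^2$, and the homogeneity and oddness of $\phi$. They give
\begin{equation}\label{eq:Q}
Q_\delta\ge\int_0^{2\pi}|v'||v|^\alpha\int_0^\infty P\Big(\frac{h|v'|}{|v|}\Big)\frac{G(h)}h\,dh\,dt,\qquad P(u):=2\alpha u-\phi(1+u)+\phi(1-u).
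\end{equation}

\paragraph{Step 3: a scalar inequality.}
Strict convexity of $\phi'$ on $(0,\infty)$ gives $P<0$ on $(0,1]$. On $[1,\infty)$, the function $P(u)=2\alpha u-(u+1)^\alpha-(u-1)^\alpha$ is convex and tends to $+\infty$. Thus $P$ changes sign exactly once, from negative to positive, at some $u_0>1$. A primitive of $P(u)u^{-2-\alpha}$ is
\[
-2u^{-\alpha}+\frac{|u^{-1}+1|^{1+\alpha}-|u^{-1}-1|^{1+\alpha}}{1+\alpha},
\]
which tends to zero at both $0$ and $\infty$. Hence $\int_0^\infty P(u)u^{-2-\alpha}du=0$. For every bounded increasing function $g$, it follows that
\[
\int_0^\infty P(u)u^{-2-\alpha}g(u)\,du=\int_0^\infty P(u)u^{-2-\alpha}\big(g(u)-g(u_0)\big)\,du\ge0.
\]
The inner integral in \eqref{eq:Q} is a positive multiple of this expression, with $g(u)=(u/(u+\delta'))^{1+\alpha}$ and $\delta'=\delta|v'|/|v|$. Therefore $Q_\delta\ge0$. \qed

\end{document}
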